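# The Price of State Space Collapse in the Control of State-dependent Limited Processor Sharing Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A processor sharing server, whose speed depends on the number of jobs in service, is fed from a first-come-first-served buffer. Gupta and Zhang decide when to admit jobs by solving a diffusion control problem built on state space collapse. We show that the value of this problem is not a lower bound on the scaled mean number of jobs in heavy traffic, and we determine how far it can be beaten.

We assume Poisson arrivals, job sizes with finite squared coefficient of variation $c_s^2$, and an arbitrary finite cap on the scaled concurrency level. Competing policies admit jobs in order and without preemption, but may know the sizes of all jobs that have arrived.

Over all concave service rate curves and all job size distributions with a given $c_s^2$, the supremum of the improvement factor is $(1+o(1))\,c_s^2/(2\log c_s^2)$ as $c_s^2\to\infty$. This growth is achieved by a two-threshold rule that only counts jobs and pauses admissions whenever the buffer empties. Over all continuous curves the supremum is $\Theta(c_s^2)$. For curves that are both concave and non-increasing, the factor is at most 2.

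## 1 Introduction

Consider a *database server* that is efficient only when about $K$ transactions share it. With fewer, some of its resources are idle. With more, the transactions compete for memory. The usual remedy is to let at most $K$ transactions in and hold the others in a first-come-first-served (FCFS) buffer. This is a *State-dependent Limited Processor Sharing* (Sd-LPS) queue.

Gupta and Zhang [8] developed a heavy-traffic framework for controlling such queues. It rests on *state space collapse*: the residual sizes of the jobs in service follow the equilibrium distribution, whose mean is $m_e$. A server with $k$ jobs then holds $km_e$ units of work, so at workload $w$ the available concurrency levels are
$$0\le k\le w/m_e. \tag{1}$$
Choosing $k$ as a function of $w$ is a one-dimensional diffusion control problem. We write $v^*$ for its optimal average cost. The resulting policies are offered in [8] as heuristics, and in the experiments there they come within 2% of optimal.

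State space collapse, however, depends on the policy. Suppose the controller stops admitting jobs for a while. The short jobs in service soon leave, and the long ones then have the server to themselves. When admissions resume, the server fills with fresh jobs, which hold much less work than (1) requires. This raises the question we study: *how much can a controller gain by keeping the server out of equilibrium?*

### Contributions

Let $\kappa=(1+c_s^2)/2$, where $c_s^2$ is the squared coefficient of variation of the job sizes. Let $v_{\rm opt}$ be the smallest scaled mean number of jobs attainable in heavy traffic by non-preemptive FCFS admission. For Poisson arrivals and a finite cap on the scaled concurrency level, we prove the following bounds.

| Service rate curves | Supremum of $v^*/v_{\rm opt}$ for given $\kappa$ |
|---|---|
| concave and non-increasing | at most $2$ |
| concave | $(1+o(1))\,\kappa/\log\kappa$ as $\kappa\to\infty$ |
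| continuous | between $\kappa$ and $9\kappa$, for $\kappa\ge2$ |

There are two parts to the work.

1. We construct two policies that violate (1) without observing job sizes or workload (Section 3). The first shows that for every $c_s^2>1$, one can have $v_{\rm opt}<v^*$ with a parabolic curve and two-phase hyperexponential job sizes.
2. We find constraints that replace state space collapse and hold for every admission policy with cost of the heavy-traffic order, including policies that know job sizes (Section 4). They need only a finite second moment, and they give all three upper bounds in the table.

### Related work on control of LPS systems

The closest work is [8], from which we take the model, the scaling and the control problem. Gupta and Harchol-Balter [7] had earlier computed dynamic policies for degenerate hyperexponential job sizes. For a constant service rate and a static limit, state space collapse is due to Zhang, Dai and Zwart [15], and the steady-state limit to Zhang and Zwart [16]. We know of no earlier comparison of $v^*$ with the heavy-traffic optimum over all admission policies.

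### Related work on gated service

Gated processor sharing was analyzed by Rege and Sengupta [12] and by Avi-Itzhak and Halfin [2]. Gromoll and Kochalski [6] proved that its critical fluid limit is periodic. So it is already known that a gate can prevent the usual collapse. Those papers do not treat state-dependent rates. Our two-threshold rule resembles the $N$-policy of Yadin and Naor [14], except that it suspends admissions while service continues.

### Related work on heavy-traffic lower bounds

For several network models, a Brownian control problem does bound the asymptotic cost from below [1, 4]. Our examples show that the analogous statement fails for $v^*$. Our proofs use drift identities, as in [3, 5] and, for state-dependent FCFS queues, [10]. Passing to limits of occupation measures is standard in ergodic control [13] and in stochastic averaging [11].

### Outline

Section 2 gives the model and the diffusion control problem. Section 3 presents the policies that beat it, and Section 4 the limits on all policies. We conclude in Section 5. The proofs are in the appendices.

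## 2 Model and Diffusion Scaling

### 2.1 Stochastic model and notation

Jobs arrive in a Poisson process. Their sizes are i.i.d. copies of a positive random variable $\xi$ with continuous distribution $G$, independent of the arrival times. We choose units so that the arrival rate and the mean size are 1. Then
$$m_e=\kappa=\tfrac12\mathbb E\xi^2=\tfrac12(1+c_s^2),$$
which we assume is finite.

Fix a cap $C\in(0,\infty)$ and a continuous *drift function* $\theta:[0,C]\to\mathbb R$ with $\max\theta>0$. In the $r$th system at most $rC$ jobs can be in service. When $n\ge1$ jobs are in service, they share equally the total rate
$$\mu(n)=1+\frac{\theta(n/r)}{r}.$$
By the shape of the service rate curve we mean the shape of $\theta$. We put $b=\theta/\kappa$.

Let $Z(t)$ and $Q(t)$ be the numbers of jobs in service and in the buffer. Let $X=Z+Q$, and let $W$ be the total remaining work. The system starts empty. A hat denotes division by $r$, as in $\hat W=W/r$. Time is not rescaled.

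An *admission policy* decides when the job at the head of the buffer enters service, where it stays until completion. The policy may use the arrival times and sizes of all jobs that have arrived, as well as independent randomization. It may admit several jobs at once, and it may leave the server empty while jobs wait. For a process $Y$, write $\langle Y\rangle_T=T^{-1}\int_0^T\mathbb EY(t)\,dt$. The cost of a policy $\pi$ and the optimal heavy-traffic cost are
$$J^{(r)}(\pi)=\limsup_{T\to\infty}\langle\hat X\rangle_T,\qquad v_{\rm opt}=\liminf_{r\to\infty}\ \inf_\pi J^{(r)}(\pi).$$

### 2.2 The diffusion control problem

In [8, Section 4.2], the workload is a reflected diffusion with variance $2\kappa$ and drift $-\theta(k(w))$. The number of jobs at workload $w$ and concurrency level $k$ is
$$\Delta(w,k)=k+(w-\kappa k).$$
A *feedback control* is a measurable function $k(\cdot)$ with $0\le k(w)\le (w/\kappa)\wedge C$ for which
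$$f_k(w)=\exp\Big(-\int_0^w b(k(u))\,du\Big)$$
is integrable. The stationary workload density is proportional to $f_k$, so the cost and the optimal value are
$$v(k)=\frac{\int_0^\infty\Delta(w,k(w))f_k(w)\,dw}{\int_0^\infty f_k(w)\,dw},\qquad v^*=\inf_k v(k).$$
Every allowed action satisfies $\Delta(w,k)\ge w/(\kappa\vee1)$.

The *static* controls are $k(w)=(w/\kappa)\wedge K$ with $K\in[0,C]$. Their infimal cost is denoted by $v_{\rm stat}$, so $v^*\le v_{\rm stat}<\infty$.

**Definition 1.** $\Gamma_{\rm all}(\kappa)$ is the supremum of $v^*/v_{\rm opt}$ over all caps, all drift functions and all $G$ with the given $\kappa$. $\Gamma_{\rm conc}(\kappa)$ is the same supremum over concave drift functions.

**Remark 1.** Conjecture 1 of [8] says that the queue converges to the diffusion above under Lipschitz feedback controls. We neither use nor contradict it, since our policies lie outside that class. Restricting $v^*$ to Lipschitz controls gives a value between $v^*$ and $v_{\rm stat}$, and our bounds on $\Gamma_{\rm all}$ and $\Gamma_{\rm conc}$ hold for that value too.

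## 3 Admission policies that beat the diffusion control

### 3.1 Summary and numerical values

**Theorem 1.** *Let $\kappa>1$.*

*(a) We have*
$$\Gamma_{\rm conc}(\kappa)\ \ge\ \gamma(\kappa):=\sup_{s>0}\frac{1+s}{s+e^{-(\kappa-1)s}}\ >\ 1,$$
*and $\gamma(\kappa)\ge\kappa/(1+\log\kappa)$ when $\kappa\ge e$. The bound holds already for parabolic drift functions, two-phase hyperexponential sizes, and policies that only count jobs.*

*(b) We have $\Gamma_{\rm all}(\kappa)\ge\kappa$. The bound holds already for any one two-phase hyperexponential distribution with this $\kappa$, non-decreasing drift functions, and policies that use only job counts and a clock.*

Some values of the ratio in (a), rounded down, are as follows.

| $c_s^2$ | 4 | 19 | 99 |
|---|---|---|---|
| choice of $s$ | 0.9 | 0.28 | 0.08 |
| ratio | 1.63 | 3.55 | 10.8 |

The values $c_s^2=4$ and $19$ are those of [8, Table 1], where the reported gap is below 2%. There is no conflict. Those experiments use a decreasing curve and sizes that are either zero or exponential. With such sizes, a policy that only counts jobs cannot change the law of the residual sizes in service.

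We use the following distributions. For $L>\kappa>1$, put
$$a=\frac{L-\kappa}{L-1},\qquad p=\frac{1-a}{L-a}.$$
Under $G_L$, a job is *long* (exponential with mean $L$) with probability $p$, and *short* (exponential with mean $a<1$) otherwise. The mean is 1, and
$$\tfrac12\mathbb E\xi^2=(1-p)a^2+pL^2=a+L-aL=\kappa. \tag{2}$$
Every two-phase hyperexponential distribution with these two moments has this form.

### 3.2 The pause policy

Fix $K\in(0,C]$ and $\delta>0$. Put $k_r=\lfloor rK\rfloor$ and $N_r=\lceil r(K+\delta)\rceil$. The *pause policy* operates a gate, which is initially closed.

- **While the gate is closed,** admit no job. Open it when $X$ reaches $N_r$.
- **While the gate is open,** keep exactly $k_r$ jobs in service. Close it when the buffer empties.

**Proposition 1.** *Let $\kappa>1$, $b(K)>0$ and $\varepsilon>0$. There are $\delta>0$ and $L>\kappa$ such that, with job sizes $G_L$, the pause policy satisfies*
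$$\limsup_{r\to\infty}J^{(r)}\le K+\frac{e^{-b(K)(\kappa-1)K}}{b(K)}+\varepsilon .$$

The reason is as follows. When long jobs are rare, departures from a full server can exceed arrivals only slightly. The buffer therefore takes a long time to empty, and pauses occupy a small fraction of the time. So the server runs at level $K$ at nearly all times, even when the scaled workload lies between $K$ and $\kappa K$, where (1) forbids it. The workload drifts downward throughout this range. It seldom reaches $\kappa K$, the point at which a substantial queue forms.

A feedback control cannot do this when the curve is sharply peaked.

**Proposition 2.** *Let $\kappa>1$, $s>0$, $C\ge1$ and $b(z)=s-M(z-1)^2$. Then $\liminf_{M\to\infty}v^*\ge1+1/s$, uniformly in $C$.*

### 3.3 The burst policy

Without concavity, a controller can also profit from brief visits to a very high concurrency level. Take $C=1$ and $k_r=\lceil r/\kappa\rceil$, and divide time into periods of length $r\tau$. In each period the *burst policy* acts as follows.

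1. Close the gate until $X\ge r$.
2. If that happens within the period, immediately fill the server to $Z=r$.
3. For the rest of the period, admit a waiting job whenever $Z<k_r$.

**Proposition 3.** *Fix job sizes $G_L$ and $\delta\in(0,1/4)$. There are a non-decreasing drift function on $[0,1]$ and a number $\tau$ such that $v^*\ge1-3\delta$, while the burst policy satisfies*
$$\limsup_{r\to\infty}J^{(r)}\le\frac1\kappa+\Big(1+aL+\frac2a\Big)\delta .$$

## 4 Lower bounds for all admission policies

### 4.1 Overview of the results

**Theorem 2.** *The following hold for every $G$ with finite second moment and every cap $C$.*

*(a) If $\theta$ is concave and $\kappa$ exceeds an absolute constant, then*
$$v^*\le v_{\rm stat}\le\Big(\frac{\kappa}{\log\kappa-6\log\log\kappa-11}+16\log\kappa+2\Big)\,v_{\rm opt}.$$

*(b) For every drift function, $v^*\le v_{\rm stat}\le9(\kappa\vee2)\,v_{\rm opt}$.*

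*(c) If $\theta$ is concave and non-increasing, then $v^*\le2\,v_{\rm opt}$.*

Part (c) covers the curve used in the experiments of [8], for any cap at which that service rate is still positive. Combining Theorems 1 and 2 gives our main conclusion.

**Corollary 1.** *For $\kappa\ge2$ we have $\kappa\le\Gamma_{\rm all}(\kappa)\le9\kappa$. As $\kappa\to\infty$,*
$$\Gamma_{\rm conc}(\kappa)=\frac{\kappa}{\log\kappa}\Big(1+O\Big(\frac{\log\log\kappa}{\log\kappa}\Big)\Big).$$

### 4.2 What replaces state space collapse

Let $R$ be the remaining work of the jobs in service. State space collapse asserts that $R/Z$ is close to $\kappa$ at each instant. Under a general policy only an averaged form survives: a job of size $\xi$ contributes exactly $\xi^2/2$ to $\int\mu(Z)(R/Z)\,dt$, whenever it is admitted. We localize this identity at each workload level and combine it with $R\le W$. This gives part (ii) below.

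**Proposition 4.** *Suppose $v_{\rm opt}<\infty$. There is a random pair $(W_*,Z_*)$ in $[0,\infty)\times[0,C]$ with the following properties, where $z(w)=\mathbb E[Z_*\mid W_*=w]$.*

*(i) $W_*$ has a bounded density, and every bounded Lipschitz $g\ge0$ satisfies*
$$\mathbb E g'(W_*)\le\mathbb E\big[b(Z_*)g(W_*)\big].$$

*(ii) $v_{\rm opt}\ge\mathbb Ez(W_*)+\frac12\mathbb E\big(W_*-\kappa z(W_*)\big)^+$.*

*(iii) $Z_*\le4W_*$ almost surely.*

Since $w\le\kappa z+(w-\kappa z)^+$, part (ii) implies
$$\mathbb EZ_*\le v_{\rm opt},\qquad \mathbb EW_*\le(\kappa\vee2)\,v_{\rm opt}. \tag{3}$$
The proof of Theorem 2 uses nothing else about the queue.

## 5 Concluding Remarks

Constraint (1) describes a server whose mix of jobs has reached equilibrium, and a controller can avoid that equilibrium by non-preemptive admission alone. The possible gain depends on the shape of the curve. It is bounded for concave non-increasing curves, and it is unbounded in $c_s^2$ once concave curves may have an interior peak.

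These are worst-case results in heavy traffic. We let $r\to\infty$ with $G$ and $\theta$ fixed, and then take a supremum. The concave examples use sharp peaks and rare long jobs, and we make no claim about the gain at a given finite $r$. We have not determined the best constants in Theorem 2(b) and (c), and we have not treated the renewal arrivals allowed in [8].

## A Balance Equation for the Workload

Throughout the appendices, $\|\cdot\|$ is the supremum norm, and $r$ is large enough that
$$\tfrac12\le\mu(n)\le\bar\mu:=1+\|\theta\|/r\le\tfrac32 .$$
We drop the subscript in $\langle\cdot\rangle_T$. We often use the fact that a nonnegative process started at zero has nonnegative average drift over $[0,T]$.

Let $S_n(t)$ be the total original size of the $n$ most recent arrivals at time $t$. If fewer than $n$ jobs have arrived, we complete the sum with independent copies of $\xi$. For fixed $t$, the sequence $(S_n(t))_{n\ge0}$ is a random walk with step distribution $G$, whatever the policy.

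**Lemma 1.** *Let $g\ge0$ have a bounded, uniformly continuous derivative, and let $F(w)=\int_0^wg$. Then*
$$\frac{r^2}{T}\,\mathbb EF(\hat W(T))=\kappa\big\langle g'(\hat W)-b(\hat Z)g(\hat W)\big\rangle+(r+\theta(0))\big\langle g(\hat W)1_{\{Z=0\}}\big\rangle+o(1)$$
*as $r\to\infty$, uniformly over $T$ and over policies.*

**Proof.** The workload decreases at rate $\mu(Z)1_{\{Z>0\}}$, and at rate 1 it jumps by an independent copy of $\xi$. The drift of $r^2F(\hat W)$ is therefore
$$-r\mu(Z)1_{\{Z>0\}}\,g(\hat W)+r^2\,\mathbb E_\xi\big[F(\hat W+\xi/r)-F(\hat W)\big].$$
By Taylor's formula, the second term equals $rg(\hat W)+\kappa g'(\hat W)$ up to an error of at most $\frac12\mathbb E[\xi^2\omega(\xi/r)]$. Here $\omega$ is the modulus of continuity of $g'$, so the error tends to zero by dominated convergence. Also
$$r\big(1-\mu(Z)1_{\{Z>0\}}\big)=-\theta(\hat Z)+(r+\theta(0))1_{\{Z=0\}}.$$
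Now integrate over $[0,T]$. All terms are integrable because $W(t)$ is at most the work that has arrived, which has a finite second moment. ∎

## B Analysis of the Pause and Burst Policies

### B.1 An auxiliary result

Let the sizes have distribution $G_L$, and let the policy use only the history of job counts and a clock. We may then draw the type of a job, short or long, when it is admitted. Let $\mathcal F_t$ be the history of arrivals, admissions and departures, including the types of the admitted and departing jobs.

Let $n_1$ and $n_2$ be the numbers of short and long jobs in service. They depart with $\mathcal F_t$-intensities $\mu(Z)n_1/(aZ)$ and $\mu(Z)n_2/(LZ)$. By the memoryless property,
$$\mathbb E[W(t)\mid\mathcal F_t]=U(t):=Q(t)+an_1(t)+Ln_2(t). \tag{4}$$
Put $d=(n_1/a+n_2/L)/Z$, with $d=0$ if $Z=0$. The total departure intensity is $\mu(Z)d$, and $1/L\le d\le1/a$ when $Z>0$. Since $Ln_1+an_2=(a+L)Z-(U-Q)$, identity (2) gives
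$$d-1=\frac{Q-U+\kappa Z}{aLZ}\qquad\text{when }Z>0. \tag{5}$$

**Lemma 2.** *Let $1\le k\le rC$ and $N\ge k$ be integers. Let $I$ be a $\{0,1\}$-valued process such that $Z=k$ whenever $X>N$ and $I=0$. Then, uniformly in $T$,*
$$\langle X(1-I)\rangle\le N+\langle(U-\kappa k)^+\rangle+aLk\langle I\rangle+O(\sqrt r),$$
*where the implied constant depends only on $G_L$, $\theta$ and $C$.*

**Proof.** Some integer $n\in[N,N+\sqrt r]$ has $\langle1_{\{X=n\}}\rangle\le r^{-1/2}$. The process $(X-n)^+$ has drift $1_{\{X\ge n\}}-\mu(Z)d\,1_{\{X>n\}}$, whose average is nonnegative. Since $\mu=1+O(1/r)$,
$$\big\langle(d-1)1_{\{X>n\}}\big\rangle\le O(r^{-1/2}).$$
Use $d-1\ge-1$ when $I=1$, and (5) with $Z=k$ when $I=0$. This gives
$$\big\langle(Q-U+\kappa k)(1-I)1_{\{X>n\}}\big\rangle\le aLk\langle I\rangle+O(\sqrt r).$$
The lemma follows because $X(1-I)\le n+Q(1-I)1_{\{X>n\}}$. ∎

### B.2 Proofs of results in Section 3

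**Proof of Proposition 1.** Fix $\beta\in(0,b(K))$ and $\delta>0$ with $w_0:=K+2\delta<\kappa K$. Take $L\ge2\kappa$, then $r\ge L$ large, and then $T$ large. In this proof, constants in $O(\cdot)$ do not depend on $L$, $r$ or $T$. Terms $o(1)$ vanish as $r\to\infty$ for fixed $L$. We have $a\ge\frac12$, $1/a-1=O(1/L)$ and $p=O(1/L^2)$. Let $\chi(t)$ indicate that the gate is closed.

**Step 1: The gate is rarely closed.** During an open period, $X$ must descend from $N_r$ to $k_r$. It moves up at rate 1 and down with intensity at most $\bar\mu/a$. Couple it with a random walk having these two rates. The lengths of the open periods then dominate i.i.d. variables with mean $(N_r-k_r)/(\bar\mu/a-1)$.

Let $\nu T$ be the expected number of openings in $[0,T]$. The elementary renewal theorem gives $\nu=O(1/(rL))$ for large $T$. A closed period ends at its $N_r$th arrival at the latest, because no job leaves the buffer. Hence
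$$\langle\chi\rangle\le N_r(\nu+1/T)=O(1/L).$$

**Step 2: Closed periods contribute little to the mean workload.** Long jobs depart with intensity at least $n_2/(2Lk_r)$, and on average at most $pT$ of them are admitted by time $T$. Thus $\langle n_2\rangle\le2pLk_r=O(r/L)$.

Now consider $n_2(n_2-1)/2$. It changes in three ways.

- Departures reduce it at mean rate at least $n_2(n_2-1)/(2Lk_r)$.
- While the gate is open, departing jobs are replaced with intensity at most $\bar\mu/a\le3$. Each replacement raises it by at most $pn_2$ in conditional mean.
- An opening admits at most $k_r$ jobs, and raises it by at most $pk_r^2$ in conditional mean.

Therefore
$$\frac{\langle n_2(n_2-1)\rangle}{2Lk_r}\le3p\langle n_2\rangle+\nu pk_r^2=O(r/L^3).$$
As $r\ge L$, it follows that $\langle(Ln_2/r)^2\rangle=O(1)$. When the gate is closed, $U\le N_r+Ln_2$. By (4), Step 1 and the Cauchy–Schwarz inequality,
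$$\langle\hat W\chi\rangle=\langle\hat U\chi\rangle=O(L^{-1/2}). \tag{6}$$

**Step 3: The workload seldom exceeds $\kappa K$.** Put $c=e^{-\beta(\kappa K-w_0)}/\beta$, and define
$$g_0(w)=\begin{cases}0,&w\le w_0,\\ c\,(e^{\beta(w-w_0)}-1)/\beta,&w_0\le w\le\kappa K,\\ (w-\kappa K+1/\beta-c)/\beta,&w\ge\kappa K.\end{cases}$$
This function is continuous. Almost everywhere, $0\le g_0'\le1/\beta$ and $\beta g_0-g_0'\ge(w-\kappa K)^+-c$. Let $g$ be its convolution with a smooth probability density supported in $[0,\delta]$. Then
$$0\le g(w)\le(w-w_0)^+/\beta,\qquad \beta g(w)-g'(w)\ge(w-\kappa K)^+-c-\delta .$$

For large $r$, we have $b(\hat Z)=b(k_r/r)\ge\beta$ whenever the gate is open. The left side in Lemma 1 is nonnegative, so
$$\langle\beta g(\hat W)-g'(\hat W)\rangle\le2\|b\|\langle g(\hat W)\chi\rangle+2r\langle g(\hat W)1_{\{Z=0\}}\rangle+o(1).$$
The first term on the right is $O(L^{-1/2})$ by (6).

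If $Z(t)=0$, the gate is closed and fewer than $N_r$ jobs wait, so $W(t)\le S_{N_r}(t)$. The second term is thus at most $(2r/\beta)\,\mathbb E(S_{N_r}/r-w_0)^+$. This tends to zero by Chernoff's bound, since $N_r/r\to K+\delta<w_0$. We conclude that
$$\langle(\hat W-\kappa K)^+\rangle\le c+\delta+O(L^{-1/2})+o(1).$$

**Step 4: The number of jobs.** By (4) and Jensen's inequality, the last bound also holds with $\hat U$ in place of $\hat W$. Whenever $X>N_r$, the gate is open and $Z=k_r$. Lemma 2 with $I\equiv0$ therefore gives
$$\limsup_{r\to\infty}J^{(r)}\le K+2\delta+c+O(L^{-1/2}).$$
Choose $\beta$ close to $b(K)$ and $\delta$ small, and then $L$ large. ∎

**Proof of Proposition 2.** Fix $\varepsilon\in(0,1)$. Put $w_1=\kappa(1-\varepsilon)$ and $g(w)=\varepsilon+(w-w_1)^+/s$. For $0\le k\le w/\kappa$, consider
$$E(w,k)=\Delta(w,k)-b(k)g(w)+g'(w).$$
If $w<w_1$, then $k\le1-\varepsilon$, so $E\ge M\varepsilon^3-s\varepsilon$. If $w>w_1$, then
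$$\begin{aligned}E&\ge1+\frac1s-(\kappa+s)\varepsilon-(\kappa-1)(k-1)+M\varepsilon(k-1)^2\\&\ge1+\frac1s-(\kappa+s)\varepsilon-\frac{(\kappa-1)^2}{4M\varepsilon}.\end{aligned}$$
So for large $M$, independently of $C$, we have $E\ge v:=1+1/s-(\kappa+s+1)\varepsilon$ in both cases.

Let $k(\cdot)$ be a feedback control of finite cost. Then $(gf_k)'\ge(v-\Delta(w,k(w)))f_k$ almost everywhere. Since $\Delta\ge w/\kappa$, the function $gf_k$ is integrable, and so it tends to zero along some sequence $w_j\to\infty$. Integrating over $[0,w_j]$ and passing to the limit gives $\int_0^\infty(v-\Delta)f_k\le-g(0)<0$. Hence $v(k)\ge v$. ∎

**Proof of Proposition 3.** Set
$$\tau=\frac{3L}{\delta},\qquad\alpha=\frac{a\delta}{4\tau},\qquad H=\frac2{\alpha\delta}.$$
Let $b=-1/\delta$ on $[0,1-2\delta]$, let $b=H$ on $[1-\delta,1]$, and interpolate linearly.

**Step 1: The diffusion value.** Put $w_1=\kappa(1-2\delta)$. Every feedback control has $f_k(w)=e^{w/\delta}$ on $[0,w_1]$. The stationary mean of $(w_1-w)^+$ is therefore at most $\delta$. Since $\Delta\ge w/\kappa$, we get $v^*\ge(w_1-\delta)/\kappa\ge1-3\delta$.

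We now turn to the burst policy. As $X\ge0$, it suffices to consider horizons $T$ that are multiples of $r\tau$. Constants in $O(\cdot)$ may depend on $\delta$ and $G_L$.

**Step 2: A drift inequality.** The process $U$ gains 1 at each arrival. A job whose type has mean $m\in\{a,L\}$ adds $m-1$ when admitted and removes $m$ when it departs. The admission increments are fresh independent draws with mean 0 and variance $\kappa-1$. Hence
$$U(t)=\mathcal M(t)+\int_0^t\big(1-\mu(Z)1_{\{Z>0\}}\big)\,ds$$
for an $\mathcal F_t$-martingale $\mathcal M$. The expected sum of the squared jumps of $U$ on $[0,T]$ is at most $T+(\kappa-1)T+\kappa T=2\kappa T$.

Let $V=(U-r)^+$. If $Z=0$, then $U=Q<r$ and so $V=0$. A jump of $U$ by $j$ raises $V^2/2$ by at most $Vj+j^2/2$. Taking expectations gives $0\le-\langle\hat V\theta(\hat Z)\rangle+\kappa$, that is,
$$\langle\hat Vb(\hat Z)\rangle\le1. \tag{7}$$

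**Step 3: $V$ is small.** Condition on the history at the start of a period. With probability tending to 1, uniformly in that history, both of the following occur.

- At least $r$ jobs arrive within time $2r$, so the server is filled by then.
- Fewer than $\delta r$ jobs depart in the $a\delta r/2$ time units after the filling. This holds because the departure intensity is at most $3/(2a)$.

For large $r$, the conditional expected fraction of the period with $\hat Z\ge1-\delta$ is thus at least $\alpha$. The conditional expected average of $b(\hat Z)$ over the period is then at least $\alpha H-1/\delta=1/\delta$.

Next we show that $\hat V$ is nearly constant within a period. Put $\Xi(t)=\mathcal M(t)-r^{-1}\int_0^t\theta(\hat Z)\,ds$. The process $U-\Xi$ is continuous and non-decreasing, and it increases only when $U<r$. So the oscillation of $V$ over any interval is at most that of $\Xi$.

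In one period, the expected numbers of arrivals and departures are $O(r)$, and admissions exceed departures by at most $r$. By Doob's inequality, the expected oscillation of $\Xi$ over the period is $O(\sqrt r)$. Replacing $\hat V$ by its value at the start of each period, we obtain
$$\langle\hat Vb(\hat Z)\rangle\ge\langle\hat V\rangle/\delta-O(r^{-1/2}).$$
With (7), this gives $\langle\hat V\rangle\le\delta+o(1)$.

**Step 4: The number of jobs.** Let $I$ indicate that the gate is closed or that $Z>k_r$. In each period the gate is closed for expected time at most $r$. After the filling, at most $r$ departures bring $Z$ down to $k_r$, and they occur with intensity at least $1/(2L)$. Hence $\langle I\rangle\le(1+2L)/\tau\le\delta$.

Apply Lemma 2 with $N=k=k_r$. Since $\kappa k_r\ge r$,
$$\langle\hat X(1-I)\rangle\le1/\kappa+\delta+aL\delta+o(1).$$
Finally, $X\le U/a\le(r+V)/a$, so $\langle\hat XI\rangle\le2\delta/a+o(1)$. Adding the two bounds completes the proof. ∎

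**Proof of Theorem 1.** For (a), fix $s>0$ and $\varepsilon>0$, and take $C=2$. Choose $M$ in Proposition 2 so that $v^*\ge1+1/s-\varepsilon$. The value $v^*$ depends on $G$ only through $\kappa$. For this drift function and $K=1$, Proposition 1 supplies a distribution $G_L$ with
$$v_{\rm opt}\le1+e^{-(\kappa-1)s}/s+\varepsilon.$$
Letting $\varepsilon\to0$ gives $\Gamma_{\rm conc}(\kappa)\ge\gamma(\kappa)$. The choice $s=\log\kappa/(\kappa-1)$ shows that $\gamma(\kappa)\ge(\kappa-1+\log\kappa)/(1+\log\kappa)$, which gives the stated bound for $\kappa\ge e$.

For (b), let $\delta\to0$ in Proposition 3. ∎

## C Analysis of General Admission Policies

### C.1 Limits of occupation measures

**Proof of Proposition 4.** Choose a subsequence of $r$ and policies along which $J^{(r)}\to v_{\rm opt}$.

**Step 1: Tightness.** For $M\ge0$, let $R_M$ be the sum of the residual sizes of the jobs in service, each truncated at $M$. A job in service is served at rate at least $1/(2rC)$. If its size is $\xi$, it therefore contributes at most $rC((\xi-M)^+)^2$ to $\int(R-R_M)\,dt$. Hence, for every $T$,
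$$\langle\hat R-\hat R_M\rangle\le C\,\mathbb E\big[((\xi-M)^+)^2\big]. \tag{8}$$

For $\varepsilon>0$, let
$$D_\varepsilon(t)=\sup_{n\ge0}\big(|S_n(t)-n|-\varepsilon n\big).$$
A random walk whose steps have negative mean and finite variance has an integrable supremum [9]. So $\mathbb ED_\varepsilon(t)$ is finite, and it depends only on $G$ and $\varepsilon$. The buffer holds the $Q$ most recent arrivals, which gives
$$|W-R-Q|\le\varepsilon Q+D_\varepsilon . \tag{9}$$

By (9) and by (8) with $M=0$, we have $\limsup_T\langle W\rangle_T<\infty$ for each $r$. Thus $\liminf_T\mathbb EW(T)<\infty$, and we can choose $T=T_r$ with
$$\mathbb EW(T)\le T/r^2,\qquad\langle\hat X\rangle\le J^{(r)}+1/r .$$
All averages below use this horizon. By (8) and (9), $\langle\hat W\rangle=O(1)$ and
$$\langle|\hat W-\hat R-\hat Q|\rangle\to0. \tag{10}$$

The laws of $(\hat W,\hat Z)$ at a uniformly chosen time in $[0,T_r]$ are therefore tight. Along a further subsequence they converge to the law of a pair $(W_*,Z_*)$ with $\mathbb EW_*<\infty$.

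**Step 2: Proof of (i).** For bounded $g$, the left side in Lemma 1 is at most $\|g\|/r$. The term involving $1_{\{Z=0\}}$ is nonnegative. Passing to the limit proves the inequality in (i) for all bounded $g$ covered by Lemma 1. The choice $g\equiv1$ also shows that
$$\langle1_{\{Z=0\}}\rangle=O(1/r). \tag{11}$$

Now take $g(w)=\int_{-\infty}^w\phi$, where $\phi\ge0$ is continuous with compact support in $\mathbb R$. This gives $\mathbb E\phi(W_*)\le\|b\|\int\phi$, so $W_*$ has a density bounded by $\|b\|$. The inequality in (i) then extends to bounded Lipschitz $g\ge0$ by mollification and dominated convergence.

**Step 3: The mean residual size at a given workload.** Fix $M>0$. Put $A=R_M/Z\le M$, with $A=0$ when $Z=0$. We claim that for every smooth $\psi\ge0$ with compact support in $[0,\infty)$,
$$\langle\psi(\hat W)A\rangle\le\kappa\langle\psi(\hat W)\rangle+O(1/r). \tag{12}$$

Let $\varphi(y)=\int_0^y(u\wedge M)\,du$. Let $Y$ be the sum of $\varphi$ over the residual sizes of all jobs present, whether waiting or in service. Then $Y\le MW$, and admissions do not change $Y$. The drift of $\psi(\hat W)Y$ is
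$$-\mu(Z)1_{\{Z>0\}}\big[\psi(\hat W)A+\psi'(\hat W)Y/r\big]+\mathbb E_\xi\big[\psi(\hat W+\xi/r)(Y+\varphi(\xi))\big]-\psi(\hat W)Y .$$
This vanishes when $\hat W$ lies to the right of the support of $\psi$. Elsewhere $Y/r$ is bounded, and Taylor's formula shows that the drift equals
$$\psi(\hat W)\big(\mathbb E\varphi(\xi)-A\big)+\big(1-\mu(Z)1_{\{Z>0\}}\big)\psi'(\hat W)Y/r+O(1/r).$$
By (11), the middle term has average $O(1/r)$. The average drift is nonnegative and $\mathbb E\varphi(\xi)\le\kappa$, so (12) follows.

**Step 4: Proof of (ii).** Since $\hat R_M^2\le A\hat Z\hat W$, the arithmetic–geometric mean inequality gives
$$\hat R_M\le\tfrac12\big(\kappa\hat Z+A\hat W/\kappa\big).$$
Let $h$ be smooth with compact support and $0\le h\le1$. Applying (12) to $\psi(w)=wh(w)$ yields
$$\langle h(\hat W)\hat R_M\rangle\le\tfrac12\big\langle h(\hat W)(\kappa\hat Z+\hat W)\big\rangle+O(1/r).$$
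Combine this with $\hat X\ge\hat Z+h(\hat W)\hat Q$, (8) and (10). Letting $r\to\infty$ and then $M\to\infty$, we obtain
$$v_{\rm opt}\ge\mathbb EZ_*+\tfrac12\mathbb E\big[h(W_*)\big(W_*-\kappa z(W_*)\big)\big].$$
Finally, let $h$ approximate the indicator of $\{w:w>\kappa z(w)\}$ in $L^1$ of the finite measure $(1+w)\,\mathbb P(W_*\in dw)$.

**Step 5: Proof of (iii).** Call a job present at time $t$ *old* if it has received at least $\frac12$ unit of service, and *young* otherwise.

Suppose an old job exists. Let $t'$ be the time since which it has received exactly $\frac12$ unit, so that $t-t'\le rC$. By equal sharing, every old job was in service at $t'$ with residual size at least $\frac12$. The number of old jobs is therefore at most $2W(t')$. Moreover,
$$W(t')\le W(t)+\sup_{0\le u\le t\wedge rC}\big(\bar\mu u-\text{work arriving in }(t-u,t]\big).$$
By Doob's inequality, the supremum has mean $O(\sqrt r)$, uniformly in $t$.

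Suppose a young job exists, and let the earliest one be the $n$th most recent arrival. By FCFS admission and equal sharing, each of the $n$ most recent arrivals has received less than $\frac12$ unit of service. Hence, for $0<\varepsilon<\frac12$,
$$W(t)\ge S_n(t)-n/2\ge(\tfrac12-\varepsilon)n-D_\varepsilon(t).$$
There are at most $n$ young jobs.

With $c_\varepsilon=2+1/(\frac12-\varepsilon)$, the two bounds give $\langle(\hat Z-c_\varepsilon\hat W)^+\rangle\to0$. So $Z_*\le c_\varepsilon W_*$ almost surely, and we let $\varepsilon\to0$. ∎

### C.2 Two bounds for the diffusion control problem

**Lemma 3.** *If $b\ge\beta>0$ on $[K_1,K_2]\subset[0,C]$, then*
$$v_{\rm stat}\le K_2+\beta^{-1}e^{-\beta\kappa(K_2-K_1)}.$$

**Proof.** Use the static control with limit $K_2$. Its cost rate is at most $K_2+(w-\kappa K_2)^+$. For $w\ge\kappa K_1$ and $u\ge0$, we have $f_k(w+u)\le e^{-\beta u}f_k(w)$. So the stationary workload exceeds $\kappa K_1+u$ with probability at most $e^{-\beta u}$. Integrate this over $u\ge\kappa(K_2-K_1)$. ∎

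The next lemma adapts the infeasibility test of [8, Proposition 4].

**Lemma 4.** *Let $0<v<v^*$. There is a Lipschitz $g\ge0$ with compact support such that, for almost every $w$ and all $0\le k\le(w/\kappa)\wedge C$,*
$$\Delta(w,k)-b(k)g(w)+g'(w)\ge v.$$

**Proof.** Let $\mathcal H(w,y)$ be the minimum of $\Delta(w,k)-b(k)y$ over the allowed $k$. It is continuous, and it is Lipschitz in $y$ uniformly in $w$. So the equation
$$g'=v-\mathcal H(w,g),\qquad g(0)=0,$$
has a solution on $[0,\infty)$, with $g'(0)=v>0$.

Suppose $g>0$ on $(0,\infty)$. Let $k(w)$ be the smallest minimizer in $\mathcal H(w,g(w))$, which is measurable. Then for all $w>0$,
$$\int_0^w\big(v-\Delta(u,k(u))\big)f_k(u)\,du=g(w)f_k(w)>0 .$$
Since $\Delta(u,k(u))\to\infty$, this forces $f_k$ to be integrable and $v(k)\le v$. That contradicts $v<v^*$.

So $g$ has a first positive zero $w_1$. There $g'(w_1)\le0$, which means $\mathcal H(w_1,0)\ge v$. The function
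$$\mathcal H(w,0)=w-(\kappa-1)^+\big((w/\kappa)\wedge C\big)$$
is non-decreasing. Redefining $g=0$ on $[w_1,\infty)$ therefore gives the required function. ∎

### C.3 Proof of Theorem 2

We may assume that $x:=v_{\rm opt}$ is finite. Let $(W_*,Z_*)$ be as in Proposition 4, whose parts we cite as (i)–(iii). By (i) and (3), $x>0$.

**Proof of (a).** Let $\kappa\ge e$ be large enough that the denominator in the statement is positive. By concavity, $\{b\ge0\}$ is an interval $[K_-,K_+]$. Let $\bar b=\max b$, attained at $\bar k$, and put
$$u=\kappa\bar bx,\qquad\ell=\kappa\bar b\,(K_+-K_-).$$

**Step 1: A useful concurrency level of order $x$.** Let $w_m$ be a median of $W_*$. By (i) and (3), $0<w_m\le2\kappa x$. Take $g(w)=w\wedge w_m$, and define
$$K_1=\frac{\mathbb E[Z_*g(W_*)]}{\mathbb Eg(W_*)}.$$
Since $\mathbb Eg(W_*)\ge w_m/2$, we have $K_1\le2x$. By (i) and Jensen's inequality, $\frac12\le b(K_1)\,\mathbb Eg(W_*)$. Hence
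$$b(K_1)\ge\frac1{4\kappa x},\qquad\text{and so}\qquad u\ge\tfrac14 .$$

Put $\eta=8x\log\kappa$. If $K_+\ge K_1+2\eta$, concavity gives $b\ge1/(8\kappa x)$ on $[K_1,K_1+\eta]$. Lemma 3 then gives $v_{\rm stat}\le(10+8\log\kappa)x$, which suffices. We may therefore assume that $K_+\le(2+16\log\kappa)x$.

**Step 2: A wide peak.** By concavity, $b\ge\bar b/2$ on $[(K_-+\bar k)/2,\ (K_++\bar k)/2]$. Apply Lemma 3 to the single point $\bar k$ and to this interval. We obtain
$$\frac{v_{\rm stat}}x\le2+16\log\kappa+\frac\kappa u\min\{1,\,2e^{-\ell/4}\}. \tag{13}$$
If $\ell\ge4\log(8\log\kappa)$, the last term is at most $\kappa/\log\kappa$, which again suffices. So assume that $\ell<4\log(8\log\kappa)$.

**Step 3: A narrow peak.** Part (i) with $g\equiv1$ and Jensen's inequality give $b(\mathbb EZ_*)\ge0$. Hence $K_-\le x$. Put $y=u+\ell+1$ and $B=y/\bar b$, so that $B\ge\kappa K_++1/\bar b$. By (3) and Markov's inequality,
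$$\mathbb P(W_*<B)\ge1-u/y\ge1/y.$$

Apply (i) to $g(w)=e^{\bar b(w\wedge B)}-1$. Below $B$ we have $g'=\bar b(g+1)$, and above $B$ we have $g'=0$ and $g\le e^y$. Also $\mathbb E[b(Z_*)\mid W_*]\le b(z(W_*))$. The right side is at most $\bar b$, and it is negative when $z(W_*)>K_+$. It follows that
$$\mathbb P(W_*<B)\le e^y\,\mathbb P\big(W_*\ge B,\ z(W_*)\le K_+\big).$$

On the event on the right, $W_*-\kappa z(W_*)\ge1/\bar b$. So (ii) gives $x\ge e^{-y}/(2y\bar b)$. Since $u\le y$, this implies $y^2e^y\ge\kappa/2$, and hence $y\ge\log(\kappa/2)-2\log\log\kappa$. Therefore
$$u=y-\ell-1\ge\log\kappa-6\log\log\kappa-11 .$$
Substituting in (13) proves (a).

**Proof of (b).** Write $v=v_{\rm stat}$. Lemma 3, applied to single points, shows that $b(k)\le1/(v-k)$ for every $k\in[0,C]$ with $k<v$. Take $g(w)=w(v-4w)^+/9$.

On $\{W_*<v/4\}$, part (iii) gives $b(Z_*)\le1/(v-4W_*)$. Thus
$$g'(W_*)-b(Z_*)g(W_*)\ge\frac{v-8W_*}9-\frac{W_*}9=\frac v9-W_* .$$
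On $\{W_*>v/4\}$ the left side is zero, so it is again at least $v/9-W_*$. Taking expectations and using (i) gives $\mathbb EW_*\ge v/9$. Now apply (3).

**Proof of (c).** Put $k(w)=z(w)\wedge(w/\kappa)$, which is an allowed action. Since $b$ is non-increasing and concave,
$$b(k(W_*))\ge b(z(W_*))\ge\mathbb E[b(Z_*)\mid W_*].$$
Also $\Delta(w,k(w))\le z(w)+(w-\kappa z(w))^+$.

Let $0<v<v^*$, and take $g$ from Lemma 4. Using (i) and then (ii),
$$v\le\mathbb E\big[\Delta(W_*,k(W_*))-b(k(W_*))g(W_*)+g'(W_*)\big]\le\mathbb E\Delta(W_*,k(W_*))\le2x .$$
Letting $v\uparrow v^*$ completes the proof. ∎
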